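# The Speed–Overshoot Trade-off of Network-Independent Revision Rates in Task Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park (2024) proposed lowering the strategy revision rate over time when agents in a task allocation game estimate their payoffs over a network, and left the optimization of this rate open. We determine how far such a design can be improved when the network is unknown. We consider mean-field Smith dynamics with leader–follower averaging on fixed, strongly connected directed networks. The revision clock is bounded, and is either predetermined or continuous in the trajectory at the equilibrium, as Park's clock is.

Every subexponential convergence rate is attained globally, on all such networks, by a non-increasing schedule. In a symmetric family of games with one unknown exponent, no clock in our class, monotone or not, is exponentially stabilizing on all networks. Moreover, if a clock achieves decay $\exp(-ct^\theta)$, $0<\theta<1$, throughout this family on even one network, then in some game of the family a network with information lag at most $H$ amplifies small initial errors by $\exp(H^{\theta/(1-\theta)-o(1)})$. A power-law schedule matches this exponent.

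## I. Introduction

Population games describe how many agents repeatedly choose among a few strategies [1]. In task allocation games [2], the payoff of a strategy is the backlog of its task. When only some agents observe the backlog, the others act on estimates that reach them late, and frequent revision can cause oscillations.

Park [3] analyzes this situation. His main theorem states that the long-run error tends to zero with the revision rate. He then proposes a clock that lowers the rate without using the network or the game model. The paper gives no convergence rate and names the optimization of the time-varying rate as a future direction. Related work tunes the rate under transition delays [4], or changes the learning rule to cope with delays and noise [5], [6].

In control theory, time-varying low gains are known to handle delays of unknown size [7], [8]. Our schedules use the same idea. In optimization, Arjevani, Shamir and Srebro [9] prove that a delay slows first-order methods in proportion to its length. Their lower bound concerns slow progress, whereas ours forces the error to grow. Tension between speed and overshoot has also been shown for step-size schedules without delay [10], where it is caused by long steps.

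The difficulty is that a clock need not be monotone. It can mix bursts with slow phases on many time scales, and the slow phases may cancel the growth caused by the bursts. We know of no earlier bound that covers all such schedules. Our contributions, for the model of Section II, are the following.

- For *regular* clocks in a symmetric family of games, we prove that fast convergence on one network forces large amplification of small errors on another (Theorem 1). Exponential stability on all networks is impossible (Theorem 2).
- We give a global upper bound (Theorem 3), under which non-increasing schedules attain every subexponential rate. Together, the bounds identify the logarithm of the least overshoot with the Legendre transform of the decay exponent, up to subpolynomial factors and a logarithmic term (Corollary 1).

The lower bound applies Chebyshev and Markov inequalities, which are classical tools for such bounds. The new step is to treat the response as a polynomial in the *distribution of information ages*, and to extract one of its coefficients in decreasing order of age.

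Section II describes the model, Section III states the results, and Section IV applies them to specific clocks. All proofs are in the Appendix.

## II. Preliminaries and Problem Description

Let $n\ge2$, let $\mathbb X$ be the probability simplex in $\mathbb R^n$, and let $|\cdot|$ be the maximum norm.

### A. Task Allocation Game Model

The backlog $q\in[0,q_{\max}]^n$ is the payoff vector. Given the population state $x\in\mathbb X$, it obeys
$$\dot q_i=w_i-\mathcal F_i(q_i,x_i),\tag{1}$$
where $w_i>0$ and positive velocities are set to zero at $q_i=q_{\max}$.

**Assumption 1.** Each $\mathcal F_i$ is continuous and vanishes when $q_ix_i=0$. On $(0,q_{\max}]\times(0,1]$ it is continuously differentiable with positive partial derivatives. There are $\bar q\in(0,q_{\max})$ and $x^*\in\mathbb X$ with $\mathcal F_i(\bar q,x_i^*)=w_i$ for all $i$.

We write $q^*=(\bar q,\dots,\bar q)$. This is essentially the setting of [3], with the added condition that no work is done without agents. Our lower bounds use the following case of the trash collection example in [3].

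**Example 1.** Fix $R>w>0$ and $\alpha>0$. Let $w_i=w$ and
$$\mathcal F_i(q_i,x_i)=R\,(nx_i)^\beta\tanh(\alpha q_i/2),\qquad \beta\in[\tfrac12,1].$$
Define $\bar q$ by $R\tanh(\alpha\bar q/2)=w$ and take $q_{\max}>\bar q$. The exponent $\beta$ is unknown to the agents. The equilibrium, with $x_i^*=1/n$, does not depend on $\beta$.

### B. Payoff Vector Estimation

A *network* $\mathcal N$ consists of finitely many nodes, a nonempty set of leaders, masses $m_k\ge0$ summing to one, and an irreducible row-stochastic matrix $P$. A node represents a group of agents with a common estimate $\hat q^{(k)}$.

As in the simulations of [3], estimates are updated at integer times and held constant in between:
$$\hat q^{(k)}(u)=\begin{cases}q(u),&k\text{ a leader},\\ \sum_lP_{kl}\,\hat q^{(l)}(u-1),&k\text{ a follower},\ u\ge1.\end{cases}\tag{2}$$
Followers start from arbitrary estimates in $[0,q_{\max}]^n$.

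Let $\sigma_k$ be the time at which the Markov chain $P$, started at $k$, first reaches a leader. The *lag* of the network is $\max_k\mathbb E\sigma_k$. Its *age distribution* is $\mu_j=\sum_km_k\mathbb P(\sigma_k=j)$, $j\ge0$.

### C. Learning Rule and Revision Clock

Each group follows the Smith dynamics with its own estimate:
$$\dot x^{(k)}=\lambda(t)\,\mathcal V(\hat q^{(k)},x^{(k)}),\qquad x=\sum_km_kx^{(k)},\tag{3}$$
$$\mathcal V_i(p,x)=\varrho\sum_j\big(x_j[p_i-p_j]_+-x_i[p_j-p_i]_+\big),\qquad\varrho>0.$$
The common revision rate $\lambda(t)\in[0,1]$ is measurable and is chosen by a *clock*. Any other bound on the rate can be absorbed into $\varrho$. Define the errors
$$\Delta(t)=\max\{|q(t)-q^*|,|x(t)-x^*|\},\qquad \Delta_0=\max\{\Delta(0),\max_k|\hat q^{(k)}(0)-q^*|\}.$$

A clock for Example 1 is *regular* if there is a nominal schedule $\lambda^\circ$, the same for all networks and all $\beta$, such that
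$$\int_0^T|\lambda-\lambda^\circ|\,dt\to0\quad\text{as }\Delta_0\to0,\qquad\text{for every }T.$$
Every predetermined schedule is regular. So is every rule that computes $\lambda$ causally from $(q,x)$ and is continuous at the constant trajectory $(q^*,x^*)$, from the uniform norm to $L^1$ on bounded intervals. The clock of [3] is an example (Section IV).

We write
$$\Lambda(t)=\int_0^t\lambda^\circ(s)\,ds,\qquad \ell_u=\Lambda(u+1)-\Lambda(u).$$

For Example 1, the *small-signal gain* and the *overshoot* of a clock are
$$E_{\mathcal N}(t)=\sup_{\beta}\ \limsup_{\Delta_0\to0}\frac{\Delta(t)}{\Delta_0},\qquad A(H)=\sup\{E_{\mathcal N}(t):t\ge0,\ \mathcal N\text{ has lag at most }H\}.$$
Our problem is to find how quickly $E_{\mathcal N}$ can decay, and at what cost in $A$.

## III. Convergence Analysis and Limits of Revision Rate Design

The positive constants $c,C$ may change from line to line. They depend only on the game and on $\varrho$, and are uniform in $\beta$ for Example 1. They do not depend on the clock or the network.

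### A. Lower Bounds

The first theorem shows that speed requires many revision opportunities, and that some network turns these opportunities into growth.

**Theorem 1.** *In Example 1, every regular clock satisfies:*

*(a) $E_{\mathcal N}(t)\ge c\,e^{-C\Lambda(t)}$ for every network $\mathcal N$ and every $t\ge0$;*

*(b) for all $H\ge16$ and $T\ge0$,*
$$\ln A(H)\ \ge\ e^{-C\sqrt{\ln H}}\,\Lambda(T)-C\,\frac TH-C\ln H.$$

We call the equilibrium *exponentially stable* if there is $K$ such that $\Delta(t)\le Ke^{-t/K}\Delta_0$ for all $t$ and all small enough $\Delta_0$. The constant $K$ may depend on the game and the network.

**Theorem 2.** *In Example 1, suppose that on some network a regular clock makes the equilibrium exponentially stable for every $\beta\in[\frac12,1]$. Then there are a value of $\beta$, a directed cycle with one leader and positive masses, and $\delta'>0$ for which*
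$$\limsup_{\Delta_0\to0}\Delta(t)/\Delta_0\ge e^{\delta't}$$
*at arbitrarily large times $t$. In particular, no regular clock is exponentially stabilizing for all $\beta$ and all networks.*

### B. Attainable Rates

The upper bound holds for general games and all initial states. Here $\Lambda$ and $\ell_u$ are computed from the rate actually used.

**Theorem 3.** *Under Assumption 1, for every rate $\lambda(\cdot)\in[0,1]$, every $H\ge1$, every network of lag at most $H$, and every initial state,*
$$\Delta(t)\le C\Delta_0\exp\Big(C\sum_{u<t:\ \ell_u>c/H}\ell_u\ -\ c\,\Lambda(t)\Big).$$

To compare the two bounds, let $\varphi$ be concave and non-decreasing, with $\varphi(0)=0$, slope at most one, and $\varphi(t)=o(t)$. Its Legendre transform is
$$\varphi^*(s)=\sup_{t\ge0}\,(\varphi(t)-st).$$

**Corollary 1.** *(a) Under Assumption 1, the non-increasing schedule $\lambda=\varphi'$ gives, on every network of lag at most $H$ (with $H\ge1$),*
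$$\Delta(t)\le C\Delta_0\exp\big(C\varphi^*(c/H)-c\,\varphi(t)\big).$$

*(b) In Example 1, suppose a regular clock has $E_{\mathcal N}(t)\le Ke^{-\varphi(t)/K}$ for some network, some $K$ and all $t$. Then there is $C'$ such that, for $H\ge16$ and $L=\exp(C'\sqrt{\ln H})$,*
$$\ln A(H)\ge L^{-1}\varphi^*(L/H)-C'\ln H.$$

**Corollary 2.** *Let $\psi\ge0$ be continuous with $\psi(t)=o(t)$. There is a non-increasing schedule such that, for every game satisfying Assumption 1 and every network, $\Delta(t)\le Ke^{-\psi(t)}\Delta_0$ for all $t$ and all initial states. The constant $K$ depends on the game, the network and $\psi$.*

**Remark 1.** The lower bounds concern the amplification of small errors. They do not assert that individual trajectories fail to converge. The networks used are directed and may have a small leader fraction. Clocks that are discontinuous at the equilibrium, such as those that compare ratios of arbitrarily small errors, are not covered.

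## IV. Examples

We apply the results to the games of Example 1.

**Example 2 (the clock of [3]).** This clock multiplies the rate by $\gamma\in(0,1)$ when two conditions hold. The current rate $\lambda_m$ must have been used for time at least $\tau/\lambda_m$, and the dissipation of the storage function must be below a fixed positive tolerance. We start at rate one and update at the earliest permitted time.

The dissipation vanishes at the equilibrium. On any bounded time interval, the second condition therefore holds throughout once $\Delta_0$ is small. Hence the clock is regular, with $\lambda^\circ(t)=O(1/t)$ and
$$\Lambda(t)=\frac{\tau\ln(1+t)}{\ln(1/\gamma)}+O(1).$$
By Theorems 1(a) and 3, its small-signal gain lies between two negative powers of $t$ on every network, and its overshoot is at most polynomial in $H$.

**Example 3 (stretched exponential rates).** For $0<\theta<1$ and $\varphi(t)=(1+t)^\theta-1$, we have $\varphi^*(s)=\Theta(s^{-\theta/(1-\theta)})$ as $s\to0$. By Corollary 1, the least overshoot among regular clocks with decay $\exp(-\Omega(t^\theta))$ is
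$$A(H)=\exp\big(H^{\theta/(1-\theta)+o(1)}\big).$$
It is attained by $\lambda(t)=\theta(1+t)^{\theta-1}$. Thus non-monotone schedules and continuous feedback cannot improve the exponent.

**Example 4 (polynomial overshoot).** Suppose a regular clock has $A(H)\le H^{O(1)}$. Taking $H=T$ in Theorem 1(b) gives $\Lambda(T)\le e^{O(\sqrt{\ln T})}$. Part (a) then gives
$$E_{\mathcal N}(t)\ge\exp\big(-e^{O(\sqrt{\ln t})}\big)$$
on every network, including the one in which all agents are leaders. No regular clock that keeps the polynomial overshoot of Example 2 can reach a stretched exponential rate.

## V. Conclusion

In the games of Example 1, a regular clock that does not know the network can achieve every subexponential rate, but not exponential stability on all networks. At stretched exponential rates, decreasing schedules have the optimal overshoot exponent. We do not know whether the factor $e^{C\sqrt{\ln H}}$ in Theorem 1 can be reduced to a power of $\ln H$. The corresponding trade-off for undirected networks is also open.

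## Appendix

### A. Linearization and Polynomial Inequalities

In Appendices A–C we fix a regular clock for Example 1. Put
$$a=\partial_q\mathcal F_i(\bar q,1/n),\qquad\kappa=nw\varrho/a,\qquad\kappa'=\kappa(1-e^{-a}).$$
None of these depends on $\beta$. Also, $\partial_x\mathcal F_i(\bar q,1/n)=\beta nw$.

For a sequence $z=(z_0,z_1,\dots)$, define $Y(t)=Y(t;z)$ recursively by
$$Y(t)=1-\kappa\int_0^t(1-e^{-a(t-s)})\,\lambda^\circ(s)\sum_{j=0}^{\lfloor s\rfloor}z_jY(\lfloor s\rfloor-j)\,ds.\tag{4}$$
For each $t$, this is a polynomial in finitely many $z_j$.

**Lemma 1.** *For every $\beta$ and every network with age distribution $\mu$,*
$$\limsup_{\Delta_0\to0}\Delta(t)/\Delta_0\ge c_0|Y(t;\beta\mu)|,\qquad c_0=\min\{1,nw/(2a)\}.$$

*Proof.* Let $v=(1,-1,0,\dots,0)$. Start from
$$q(0)=q^*+\varepsilon v,\qquad x^{(k)}(0)=x^*-\varepsilon\frac{a}{\beta nw}v,$$
with all follower estimates equal to $q^*$. Then $\Delta_0\le\varepsilon/c_0$. Induction in (2) gives
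$$\hat q^{(k)}(u)-q^*=\sum_{j\le u}\mathbb P(\sigma_k=j)\,(q(u-j)-q^*).$$

The field $\mathcal V$ is Lipschitz in $p$, linear in $x$, and zero at $p=q^*$. Since $x^*$ is uniform, $\mathcal V_i(p,x^*)=\varrho(p_i-\frac1n\sum_jp_j)$ is linear in $p$. Using regularity, induction over unit time intervals gives
$$q=q^*+\varepsilon Yv+o(\varepsilon),\qquad x=x^*-\varepsilon\frac a{\beta nw}Xv+o(\varepsilon),$$
uniformly on bounded intervals. Here $X(0)=Y(0)=1$ and
$$\dot Y=a(X-Y),\qquad \dot X=-\kappa\lambda^\circ(t)\sum_{j\le t}\beta\mu_jY(\lfloor t\rfloor-j).$$
The first equation gives $Y(t)=1+\int_0^t(1-e^{-a(t-s)})\dot X(s)\,ds$, which is (4). ∎

For integers $u<t$, let
$$\Gamma(t,u)=\kappa\int_u^{u+1}(1-e^{-a(t-s)})\lambda^\circ(s)\,ds\ \ge0.$$
Then
$$\Gamma(t,u)\ge\kappa'\ell_u\qquad\text{if }t\ge u+2.\tag{5}$$

Iterating (4) at an integer time $t$ gives
$$Y(t;z)=1+\sum_{r\ge1}(-1)^r\sum\ \prod_{l=1}^r z_{u_l-t_{l-1}}\,\Gamma(t_l,u_l).\tag{6}$$
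The inner sum is over integer *paths*
$$0\le t_0\le u_1<t_1\le u_2<\dots\le u_r<t_r=t.$$
We call $u_l-t_{l-1}$ the $l$-th *age* of the path. Two properties follow.

- **(P1)** All contributions to a given monomial have the same sign.
- **(P2)** Every monomial $\prod_j z_j^{\nu_j}$ in $Y(t;z)$ satisfies $\sum_j(j+1)\nu_j\le t$.

We use the following classical facts. Here $p$ is a real polynomial of degree at most $N$, and $\mathcal T_N$ is the Chebyshev polynomial.

**(F1) Chebyshev's inequality [11].** For real $|y|\ge1$,
$$|p(y)|\le\mathcal T_N(|y|)\max_{[-1,1]}|p|\le(2|y|)^N\max_{[-1,1]}|p|.$$

**(F2) V. A. Markov's inequality [11].** On $[-1,1]$,
$$|p^{(r)}|\le\mathcal T_N^{(r)}(1)\max|p|\le\frac{N^{2r}}{(2r-1)!!}\max|p|.$$
After rescaling to $[0,\eta]$, the coefficient of $y^r$ in $p$, for $r\ge1$, has modulus at most
$$\frac{(4N^2/\eta)^r}{(2r)!}\max_{[0,\eta]}|p|\le\Big(\frac{e^2N^2}{r^2\eta}\Big)^r\max_{[0,\eta]}|p|.$$

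**(F3) The Brudnyi–Ganzburg inequality [12].** Let $p$ have $k$ variables and total degree at most $N$. Let $B'$ be a measurable subset of positive volume of a convex body $B\subset\mathbb R^k$. Then
$$\max_B|p|\le\mathcal T_N\Big(\frac{1+\nu}{1-\nu}\Big)\sup_{B'}|p|,\qquad\nu=\Big(1-\frac{\operatorname{vol}B'}{\operatorname{vol}B}\Big)^{1/k}.$$

### B. Proof of Theorem 1

**Lemma 2.** *For each nondegenerate closed interval $I\subset[\frac12,1]$, there is $C_I$ such that, for all probability distributions $\mu$ and all $t$,*
$$\max_{\beta\in I}|Y(t;\beta\mu)|\ge e^{-C_I\Lambda(t)}.$$

*Proof.* The polynomial $f(\beta)=Y(t;\beta\mu)$ has $f(0)=1$. Grönwall's inequality in (4) gives $|f(\beta)|\le e^{2\kappa\Lambda(t)}$ for complex $|\beta|\le2$.

Let $\vartheta\in(0,1)$ be the harmonic measure of $I$, seen from $0$, in the slit disk $\{|\beta|<2\}\setminus I$. Since $\ln|f|$ is subharmonic,
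$$0\le\vartheta\ln\max_I|f|+2\kappa\Lambda(t).$$
Take $C_I=2\kappa/\vartheta$. ∎

Lemmas 1 and 2 prove part (a).

For part (b), we may assume that $T$ is a positive integer, since $\Lambda$ is 1-Lipschitz and $A(H)\ge c_0$. Choose $D=2^h$ with $H/16<D\le H/8$, so that $h\ge1$. Put
$$M=\max\{1,1/\kappa'\}\,2^{61\sqrt h},\qquad r_0=\frac{\Lambda(T)/M-T/D-1}{8h\,e^{\sqrt h}}.$$

We first find a time scale with many intervals of frequent revision that are, on average, close together.

**Lemma 3.** *If $r_0\ge1$, there are integers $d\in[2,D]$, $r\ge r_0$, and $1\le k_1<\dots<k_r<T/d$ with the following properties. Each interval $[k_ld,(k_l+1)d)$ has $\int\lambda^\circ\ge M$. The numbers $s_1=k_1$ and $s_l=k_l-k_{l-1}-2$, $l\ge2$, are positive and satisfy*
$$\sum_{l=1}^r\log_2s_l\le8\sqrt h\,r+2T/D+h.\tag{7}$$

*Proof.* A *block of level $j$* is an interval $[k2^j,(k+1)2^j)$ with integer index $k\ge0$. Call it *heavy* if the integral of $\lambda^\circ$ over its intersection with $[0,T)$ is at least $M$, and *light* otherwise. Let $N_j$ count the heavy blocks of level $j$. Since $M>1$, we have $N_0=0$.

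The interval $[0,T)$ is covered by light blocks that either have level $h$ or have a heavy parent of level at most $h$. Therefore
$$\Lambda(T)\le M\Big(T/D+1+2\sum_{j=1}^hN_j\Big).$$

Choose $i\in\{1,\dots,h\}$ to maximize $N_ie^{i/\sqrt h}$. Then $N_j\le N_ie^{(i-j)/\sqrt h}$ for $1\le j\le h$, and so
$$\sum_{j=1}^hN_j\le he^{\sqrt h}N_i,\qquad\sum_{j=i}^hN_j\le\frac{N_i}{1-e^{-1/\sqrt h}}\le2\sqrt h\,N_i.$$
The first bound gives $N_i\ge4r_0\ge4$.

Set $d=2^i$. Among the heavy blocks of level $i$, discard the one of index zero, if present, and keep the largest residue class of indices modulo three. This leaves $r\ge(N_i-1)/3\ge N_i/4\ge r_0$ indices $k_l$, with differences at least three.

For $l\ge2$, the quantity $\log_2s_l$ is at most the number of levels $j\ge i$ at which blocks $k_{l-1}$ and $k_l$ have different ancestors. A level $j\le h$ separates at most $N_j$ consecutive pairs, because all these ancestors are heavy. A level $j>h$ separates at most $T/2^j$ pairs. Hence
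$$\sum_{l\ge2}\log_2s_l\le2\sqrt h\,N_i+T/D\le8\sqrt h\,r+T/D.$$
Finally, $\log_2s_1\le\log_2T\le h+T/D$. ∎

Assume for now that $r_0\ge1$. Let $S$ be the set of values of the $s_l$, and let $r_s$ be the multiplicity of $s\in S$. Put $t^*=(k_r+2)d$. Then
$$t^*/d=\sum_{s\in S}s\,r_s+2r,\qquad t^*\le T+2D.\tag{8}$$

**Step 1: a family of networks.** Let $\delta_j$ be the unit mass at age $j$, and consider
$$z=\omega\sum_{p\ge1}2^{-p}\delta_{pD}+\sum_{s\in S}y_s\delta_{sd},\qquad\omega\in[\tfrac12,\tfrac34],\quad0\le y_s\le\eta_s:=\frac{2^{-sd/D}}{8s^2}.\tag{9}$$
Since $\sum_s\eta_s<1/4$, the total mass $\beta$ of $z$ lies in $[\frac12,1]$. The tails $\bar z(j)=\sum_{i>j}z_i$ satisfy
$$\tfrac12\,2^{-j/D}\le\bar z(j)\le2\cdot2^{-j/D}.$$

Take one leader and followers $f_0,\dots,f_{t^*}$, with all population mass at $f_0$. For $j<t^*$, node $f_j$ gives weight $\bar z(j+1)/\bar z(j)$ to $f_{j+1}$ and the remaining weight to the leader. Node $f_{t^*}$ gives all its weight to the leader. The leader's row points to $f_0$, so $P$ is irreducible.

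For $j+i\le t^*$,
$$\mathbb P(\sigma_{f_j}>i)=\bar z(j+i)/\bar z(j)\le4\cdot2^{-i/D},$$
and this probability is zero otherwise. The lag is thus less than $4/(1-2^{-1/D})\le8D\le H$.

Also, $\beta\mu_j=z_j$ for $j\le t^*$, and $Y(t^*;z)$ involves no larger ages. Write $Q(\omega,y)=Y(t^*;z)$, and let $\|Q\|$ be its maximum modulus on the box (9). Lemma 1 gives
$$A(H)\ge c_0\|Q\|.\tag{10}$$

**Step 2: a large coefficient.** Choose any integers $u_l\in[k_ld,(k_l+1)d)$. Set $t_{l-1}=u_l-s_ld$ and $t_r=t^*$. Then $t_0\ge0$, and $t_l\ge(k_l+2)d\ge u_l+2$ for $l\ge1$. These choices are distinct paths in (6) with ages $s_1d,\dots,s_rd$.

By (P1) and (5), the coefficient of $\prod_sy_s^{r_s}$ in $Q(0,y)$ therefore has modulus at least $(\kappa'M)^r$.

**Step 3: extracting the coefficient.** By (P2), $Q$ has degree at most $t^*/D$ in $\omega$. Rescaling $[\frac12,\frac34]$ to $[-1,1]$ sends $0$ to $-5$. Thus (F1) gives $|Q(0,y)|\le10^{t^*/D}\|Q\|$ for $y$ in the box.

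Now take the coefficient of $y_s^{r_s}$ successively, in *decreasing* order of $s$. When we reach $s$, the exponent of every $y_{s'}$ with $s'>s$ has been fixed at $r_{s'}$. By (P2) and (8), the exponent $\nu$ of $y_s$ in any remaining monomial satisfies
$$s\nu\le t^*/d-\sum_{s'>s}s'r_{s'}=\sum_{s'\le s}s'r_{s'}+2r\le sr+2r.$$
So the remaining polynomial has degree at most $3r$ in $y_s$. Applying (F2) at each stage, with the other remaining variables fixed, gives
$$(\kappa'M)^r\le10^{t^*/D}\,\|Q\|\prod_{s\in S}\Big(\frac{9e^2r^2}{r_s^2\eta_s}\Big)^{r_s}.$$

Since $\sum_s1/(2s^2)<1$, Gibbs' inequality gives $\prod_s(r/r_s)^{r_s}\le\prod_l2s_l^2$. Using also $\sum_ls_ld\le t^*$ and $288e^2<2^{12}$, we obtain
$$(\kappa'M)^r\le20^{t^*/D}\,2^{12r}\,\|Q\|\prod_ls_l^6.$$
Substitute (7), (8) and $\kappa'M\ge2^{13+48\sqrt h}$. The result is
$$\log_2\|Q\|\ge r-17T/D-6h-9.$$

With (10), this yields
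$$\log_2(A(H)/c_0)\ge r_0-17T/D-6h-9.$$
The same inequality holds when $r_0<1$, because $A(H)\ge c_0$. Part (b) follows, since $8hMe^{\sqrt h}\le e^{C\sqrt{\ln H}}$, $D>H/16$, and $h\le\log_2H$. ∎

**Remark 2.** The value $Y(t^*;\beta\mu)$ and the lag are continuous in the masses and weights, and the lag above is strictly below $H$. Hence the bound also holds when $A(H)$ is defined using only positive rational masses and rational weights. Such networks arise from the equal-neighbor averaging of [3] by replacing each node with a large group of agents.

### C. Proof of Theorem 2

Let $\mu$ be the age distribution of the given network. By Lemma 1, the closed sets
$$\{\beta:\ |Y(t;\beta\mu)|\le Ke^{-t/K}\text{ for all }t\},\qquad K\in\mathbb N,$$
cover $[\frac12,1]$. By Baire's theorem, one of them contains an interval. Lemma 2 then gives $\delta>0$ such that $\Lambda(t)\ge2\delta t$ for all large $t$.

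Choose an integer $d\ge2$ with
$$\tfrac13\delta\ln(1+\kappa'd)\ge1+\ln14.$$
Consider the directed cycle on $\{0,\dots,d\}$ in which $0$ is the leader and each node $k\ge1$ copies node $k-1$. Its age distribution is $\mu_k=m_k$. As $\beta$ and the masses vary, $z=\beta\mu$ ranges over the convex body
$$B=\Big\{z\in\mathbb R_+^{d+1}:\ \tfrac12\le\sum_kz_k\le1\Big\}.$$

Let $t=(J+2)d$ and $p(\omega)=Y(t;\omega\delta_d)$. By (P2), $p$ has degree at most $t/d$. Put $M_k=\Lambda((k+1)d)-\Lambda(kd)\le d$.

All terms of (6) are nonnegative at $\omega=-1$. Fix a residue class modulo three in $\{1,\dots,J\}$. Choosing one integer time in $[kd,(k+1)d)$ for each $k$ in any subset of this class gives a path with all ages $d$, to which (5) applies. Hence $p(-1)\ge\prod_k(1+\kappa'M_k)$, the product being over the class.

Taking the best class and using the concavity of the logarithm,
$$\ln p(-1)\ge\frac13\sum_{k=1}^J\ln(1+\kappa'M_k)\ge\frac{\Lambda(t)-2d}{3d}\ln(1+\kappa'd)\ge(1+\ln14)\frac td$$
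for large $t$. Rescaling $[\frac12,1]$ to $[-1,1]$ sends $-1$ to $-7$. Thus (F1) gives
$$\max_B|Y(t;\cdot)|\ge e^{t/d}\quad\text{for all large multiples }t\text{ of }d.\tag{11}$$

Suppose that $\sup_{t\in\mathbb N}e^{-t/(2d)}|Y(t;z)|$ were finite for almost every $z\in B$. The relative volume of the set where it is at most $K$ would then tend to one as $K\to\infty$. By (P2), $Y(t;\cdot)$ has total degree at most $t$. For large $K$, (F3) would therefore give
$$\max_B|Y(t;\cdot)|\le Ke^{t/(2d)}e^{t/(4d)}\qquad\text{for all }t\in\mathbb N,$$
contradicting (11).

The supremum is thus infinite on a set of positive volume, and in particular at an interior point of $B$. This point specifies $\beta$ and positive masses. Lemma 1 completes the proof with $\delta'=1/(2d)$. ∎

### D. Proof of Theorem 3

**Step 1: the steady-state backlog.** We use the steady-state map introduced in the proof in [3]. Let $\underline x_i\in(0,x_i^*)$ solve $\mathcal F_i(q_{\max},\underline x_i)=w_i$. Define $g_i(s)$ by $\mathcal F_i(g_i(s),s)=w_i$ for $s\ge\underline x_i$, and set $g_i(s)=q_{\max}$ otherwise. Write $\mathcal G(x)=(g_i(x_i))_i$.

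By the implicit function theorem and compactness, $g_i$ is Lipschitz and non-increasing, with $g_i(1)>0$ and
$$c|s-x_i^*|\le|g_i(s)-\bar q|\le C|s-x_i^*|.$$

We claim that
$$\operatorname{sgn}(q_i-g_i(s))\,(\mathcal F_i(q_i,s)-w_i)\ge c\,|q_i-g_i(s)|.$$
For $s\ge\underline x_i$, integrate $\partial_q\mathcal F_i$ between $q_i$ and $g_i(s)$. At least half of this segment lies in $[g_i(1)/2,q_{\max}]$, where the derivative is bounded below uniformly in $s$. For $s<\underline x_i$, use $\mathcal F_i(q_i,s)\le\mathcal F_i(q_i,\underline x_i)$.

The saturation in (1) is active only when $q_i=g_i(x_i)$. Hence, almost everywhere,
$$\frac d{dt}|q_i-g_i(x_i)|\le-c\,|q_i-g_i(x_i)|+C|\dot x|.\tag{12}$$

**Step 2: a potential.** Let
$$W(x)=\sum_i\int_{x_i^*}^{x_i}(\bar q-g_i(s))\,ds.$$
Then $W$ is bounded above and below by constant multiples of $|x-x^*|^2$, and $|\nabla W|\le C\sqrt W$. Moreover,
$$\nabla W(x)^T\mathcal V(\mathcal G(x),x)=-\varrho\sum_{i,j}x_j[g_i(x_i)-g_j(x_j)]_+^2\le-cW(x).\tag{13}$$
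For the inequality, keep only the term in which $j$ maximizes $x_j-x_j^*$ and $i$ minimizes $x_i-x_i^*$. In this term $x_j\ge x_j^*>0$, $x_j-x_j^*\ge|x-x^*|/n$, and $g_i(x_i)\ge\bar q$.

**Step 3: one time step.** We use a weighted maximum norm built from hitting times, a standard device [13]. Put $v_k=H+\mathbb E\sigma_k\in[H,2H]$. For each follower,
$$\sum_lP_{kl}v_l=v_k-1\le\Big(1-\frac1{2H}\Big)v_k.\tag{14}$$

At integer times define
$$r_u=\sqrt{W(x(u))},\qquad b_u=|q(u)-\mathcal G(x(u))|,\qquad\zeta_u=\max_k\frac H{v_k}|\hat q^{(k)}(u)-q(u)|,$$
and $U_u=r_u+b_u+\zeta_u$. Then $U_0\le C\Delta_0$ and $\max_k|\hat q^{(k)}(u)-q^*|\le CU_u$.

Since $\mathcal V(q^*,\cdot)=0$, we have $|\dot x|\le C\lambda U_u$ on $[u,u+1]$. With (12), this gives $\Delta(t)\le CU_u$ on that interval, and
$$|q(u+1)-q(u)|\le2b_u+C\ell_uU_u.\tag{15}$$
Linearity of $\mathcal V$ in its second argument gives, on the same interval,
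$$\dot x=\lambda\big(\mathcal V(\mathcal G(x),x)+\xi\big),\qquad|\xi|\le C(b_u+\zeta_u+\ell_uU_u).$$

Integrate (13) with this perturbation, integrate (12), and apply (14) and (15) to (2). For suitable constants $c_1\in(0,1)$ and $C_1$, we obtain
$$\begin{aligned}r_{u+1}&\le(1-c_1\ell_u)r_u+C_1\ell_u(b_u+\zeta_u+\ell_uU_u),\\ b_{u+1}&\le(1-c_1)b_u+C_1\ell_uU_u,\\ \zeta_{u+1}&\le\big(1-\tfrac1{2H}\big)\zeta_u+2b_u+C_1\ell_uU_u.\end{aligned}$$

**Step 4: a Lyapunov sequence.** Set
$$C_2=C_1(1+3/c_1),\qquad K=(C_2+2)/c_1,\qquad C_3=2KC_1+C_2.$$
The sequence $\Psi_u=Kr_u+(3/c_1)b_u+\zeta_u$ is comparable to $U_u$. It satisfies
$$\Psi_{u+1}-\Psi_u\le-(2-C_3\ell_u)\,\ell_ur_u-\Big(\frac1{2H}-C_3\ell_u\Big)(b_u+\zeta_u).$$
The right side is always at most $C_3\ell_uU_u$. It is at most $-\ell_uU_u$ when $\ell_u\le1/(2(C_3+1)H)$.

Thus $\Psi_{u+1}\le e^{C\ell_u}\Psi_u$ at every step, and $\Psi_{u+1}\le e^{-c\ell_u}\Psi_u$ when $\ell_u\le c/H$. Multiplying these bounds proves the theorem.

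In Example 1, all the compactness bounds above hold uniformly for $\beta\in[\frac12,1]$. ∎

### E. Proofs of the Corollaries

*Corollary 1(a).* The sequence $\ell_u$ decreases to zero, so the indices with $\ell_u>c/H$ form an initial segment $\{0,\dots,u_H-1\}$. Their total is $\varphi(u_H)\ge cu_H/H$. Hence
$$\varphi(u_H)\le2\Big(\varphi(u_H)-\frac{cu_H}{2H}\Big)\le2\varphi^*\Big(\frac c{2H}\Big).$$
Apply Theorem 3. ∎

*Corollary 1(b).* Theorem 1(a) gives $\Lambda(T)\ge c'\varphi(T)-C''$, with constants depending on $K$. Insert this in Theorem 1(b) and take the supremum over $T$. Since $\varphi^*$ is nonnegative and non-increasing, the constants can be absorbed into $C'$. ∎

*Corollary 2.* Let $\psi_1(t)=\sqrt{t\psi(t)}=o(t)$, and define $\psi_1^*$ by the same formula as $\varphi^*$. Put
$$\varphi(t)=\inf_{0<s\le1}\big(st+\psi_1^*(s)\big)-\psi_1^*(1).$$
This function satisfies the hypotheses of Corollary 1, and $\varphi\ge\psi_1-\psi_1^*(1)$. Since $\psi=o(t)$, the difference $c\varphi-\psi$ is bounded below for every $c>0$. Corollary 1(a) gives the claim. ∎
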